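# On the Cost of a High-Order Difference Sequence in the Unified Framework for Variance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified variance estimator of Dai, Tong and Zhu (2017) applies one difference sequence at the lags $1,\dots,m$ and extrapolates to lag zero. We ask how small its second-order risk can be among all sequences of order $r$. We assume an equally spaced design, a Lipschitz mean and i.i.d. errors with $0<\operatorname{var}(\varepsilon^2)<\infty$. For a fixed sequence and the best deterministic bandwidth $m=o(n)$, the excess mean squared error is asymptotically a constant times $n^{-3/2}$, and we express the constant through a greatest common divisor sum. The Rice sequence is its unique minimizer. As $r\to\infty$, the constant grows like $r^{3/4}(\log r)^{1/2}$ for the ordinary sequence and like $(\log r)^{1/2}$ for the classical optimal sequence. Our main result is that its infimum at order $r$ is $(\log r)^{1/16+o(1)}$, even if the sequence must annihilate polynomials of any fixed degree. To prove this, we show that the small Gál sum problem with kernel $\gcd(i,j)/\max(i,j)$ has logarithmic exponent exactly $1/8$ for signed weights. For nonnegative weights the exponent is known to be about $0.16656$.

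*Key words and phrases:* Difference-based estimator, Gál sum, nonparametric regression, random multiplicative function, residual variance, second-order risk.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $g$ is Lipschitz on $[0,1]$ and the errors are i.i.d. with mean zero, variance $\sigma^2$ and $0<\operatorname{var}(\varepsilon^2)<\infty$. These assumptions are in force throughout.

A difference sequence of order $r$ is a real vector $d=(d_0,\dots,d_r)$ with $\sum d_j=0$, $\sum d_j^2=1$, $d_0>0$ and $d_r\ne0$. We define its *lag weights* by

$$c_j=-2\sum_{i=0}^{r-j}d_id_{i+j},\qquad j=1,\dots,r.$$

They sum to one. The classical estimator of $\sigma^2$ averages the squares of $\sum_jd_jY_{i+j}$, and its mean squared error (MSE) is asymptotic to $n^{-1}\{\operatorname{var}(\varepsilon^2)+\sigma^4\sum c_j^2\}$.

Several choices of $d$ are in use. The only sequence of order one is that of Rice (1984). Hall, Kay and Titterington (1990) minimized $\sum c_j^2$ and obtained the *optimal sequences*, for which $c_j=1/r$. The *ordinary sequence* $d_j\propto(-1)^j\binom rj$ accepts a larger variance in return for a smaller bias (Dette, Munk and Wagner, 1998). Dai, Tong and Tong (2022) interpolated between the two by minimizing $\sum c_j^2$ over sequences that annihilate polynomials of a given degree.

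Tong and Wang (2005) removed the term $\sigma^4\sum c_j^2$ by regressing Rice estimators on their squared lags. Dai, Tong and Zhu (2017) extended this method to arbitrary $d$. In their unified framework, every fixed sequence attains the first-order risk $\operatorname{var}(\varepsilon^2)/n$. They reported second-order constants for $r\le2$, compared the optimal and ordinary sequences, and recommended the latter because of its bias.

Both of these candidates were designed for use at a single lag. This suggests the following question.

> When a sequence of order $r$ is used at all the lags $1,\dots,m$, how small can its second-order risk be?

The question turns out to be arithmetic. Distance $i$ at lag $k$ and distance $j$ at lag $k'$ involve the same pairs of observations whenever $ik=jk'$. As a result, the role of $\sum c_j^2$ passes to

$$G(c)=\sum_{i,j=1}^r c_ic_j\,\frac{\gcd(i,j)}{\max(i,j)}.\tag{1}$$

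The closest earlier result on such forms is Theorem 1.1 of de la Bretèche, Munsch and Tenenbaum (2021) on small Gál sums. Their kernel $\gcd(i,j)/(i+j)$ is within a factor of two of ours, so their theorem gives

$$(\log r)^\eta\ll\min_{c_j\ge0,\ \sum c_j=1}rG(c)\ll(\log r)^\eta(\log\log r)^3,\qquad\eta\approx0.16656.\tag{2}$$

Their lower bound discards terms and so depends on nonnegativity. Lag weights, however, can have either sign. Indeed, they must take both signs if $d$ annihilates linear functions, because then $\sum j^2c_j=0$.

We show that for signed weights the exponent is exactly $1/8$, and that it is attained by the lag weights of difference sequences. To our knowledge, the signed problem has not been solved before.

Section 2 derives the second-order risk for every order. Section 3 compares the existing sequences and states the main theorem. Section 4 evaluates the constants for low orders, and Section 5 discusses the scope of the results. All proofs are in the supplementary material that follows.

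## 2. SECOND-ORDER THEORY FOR THE UNIFIED ESTIMATORS

### 2.1 Methodology

For a bandwidth $2\le m<n/r$, put

$$s_k=\frac1{n-rk}\sum_{i=1}^{n-rk}\Big(\sum_{j=0}^rd_jY_{i+jk}\Big)^2,\qquad k=1,\dots,m.$$

Let $h_k=k^2/n^2$, let the weights $w_k\propto n-rk$ sum to one, and let $\bar h=\sum w_kh_k$. The unified estimator, given in equation (10) of Dai, Tong and Zhu (2017), is the weighted least squares intercept

$$\hat\sigma^2(d,m)=\sum_{k=1}^ma_ks_k,\qquad a_k=w_k\Big\{1-\frac{\bar h(h_k-\bar h)}{\sum_lw_lh_l^2-\bar h^2}\Big\}.$$

### 2.2 Second-Order Risk

Besides $G(c)$, the risk involves a constant that comes from the two ends of the design. Let $\kappa$ be the symmetric function with $\kappa(0,j)=0$ and $\kappa(i,j)=3i(7-i^3/j^3)/112$ for $0<i\le j$. Define

$$B(d)=\sum_{i,j=0}^rd_i^2d_j^2\{\kappa(i,j)+\kappa(r-i,r-j)\},\qquad \mathcal R(d)=\Big\{\frac{112}9\,G(c)B(d)\Big\}^{1/2}.$$

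**Theorem 1.** *Fix $d$. If $m\to\infty$ and $m/n\to0$, then $\hat\sigma^2(d,m)$ has bias $O(m^2/n^2)$ and*

$$\operatorname{var}\{\hat\sigma^2(d,m)\}=\frac{\operatorname{var}(\varepsilon^2)}n+\{1+o(1)\}\Big\{\frac{9\sigma^4G(c)}{4nm}+\frac{\operatorname{var}(\varepsilon^2)B(d)\,m}{n^2}\Big\}.\tag{3}$$

*For every deterministic bandwidth sequence with $2\le m=o(n)$,*

$$\liminf_{n\to\infty}n^{3/2}\Big[\operatorname{MSE}\{\hat\sigma^2(d,m)\}-\frac{\operatorname{var}(\varepsilon^2)}n\Big]\ge\frac{9\sqrt7}{28}\,\sigma^2\{\operatorname{var}(\varepsilon^2)\}^{1/2}\,\mathcal R(d).$$

*The limit exists and equals the right side when $m^2\sim9\sigma^4G(c)\,n/\{4B(d)\operatorname{var}(\varepsilon^2)\}$.*

For $r=1$ we have $G=1$, $B=9/112$ and $\mathcal R=1$, which is the case of Tong and Wang (2005). For $r=2$, the quantities $9G/4$ and $B$ are the constants $A_1$ and $A_2$ in Section 4.1 of Dai, Tong and Zhu (2017). In general, $\mathcal R(d)$ is the second-order risk of $d$ relative to that of the Rice sequence, with each used at its best bandwidth.

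## 3. DIFFERENCE SEQUENCE SELECTION

### 3.1 The Existing Sequences

**Theorem 2.**

*(a) Every sequence of order $r$ satisfies $1\le rG(c)\le\mathcal R(d)^2\le2rG(c)$. Moreover, $\mathcal R(d)=1$ only for the Rice sequence.*

*(b) The optimal sequences minimize $G$ among sequences of order $r$ if and only if $r\le2$. As $r\to\infty$, they satisfy $rG(c)\sim12\pi^{-2}\log r$, and hence $\mathcal R(d)\asymp(\log r)^{1/2}$.*

*(c) As $r\to\infty$, the ordinary sequence satisfies $\mathcal R(d)\asymp r^{3/4}(\log r)^{1/2}$.*

For the classical estimator, a higher order permits a smaller asymptotic variance. Part (a) shows that in the unified framework every order above one has a second-order cost.

### 3.2 The Smallest Cost at High Order

Let $\mathcal D(r,\nu)$ be the set of difference sequences of order $r$ with $\sum_jj^ld_j=0$ for $0\le l\le\nu$. These sequences annihilate polynomials of degree at most $\nu$. In particular, $\mathcal D(r,0)$ contains all sequences of order $r$.

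**Theorem 3.** *As $r\to\infty$,*

$$\min_{c\in\mathbb R^r,\ \sum c_j=1}\ r\sum_{i,j=1}^rc_ic_j\frac{\gcd(i,j)}{\max(i,j)}=(\log r)^{1/8+o(1)}.$$

*For each fixed integer $\nu\ge0$, the same estimate holds for the infimum over the lag weights of sequences in $\mathcal D(r,\nu)$. Consequently,*

$$\inf_{d\in\mathcal D(r,\nu)}\mathcal R(d)=(\log r)^{1/16+o(1)}.$$

Theorem 3 has three consequences.

1. No choice of sequences keeps the second-order constant bounded as the order grows. The classical optimal sequences miss the best constant by a factor $(\log r)^{7/16+o(1)}$.
2. By (2), sequences whose autocorrelations at nonzero lags are all nonpositive have $\mathcal R(d)\gg(\log r)^{\eta/2}$. Since $\eta/2>1/16$, positive autocorrelations are needed to reach the best exponent.
3. Annihilating polynomials of any fixed degree does not change the exponent.

For the lower bound, we estimate the polynomial $\sum_jc_jz^{\omega(j)}$ in two ways, where $\omega(j)$ is the number of distinct prime factors of $j$. We then interpolate between the lines $\operatorname{Re}z=3/4$ and $\operatorname{Re}z=5/4$. For the upper bound, we average normalized versions of the weights $z^{\omega(j)}$ against a Gaussian distribution on the line $\operatorname{Re}z=1/2$. This averaging is done independently on several ranges of primes.

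## 4. NUMERICAL COMPARISON

Table 1 evaluates the formulas of Section 2.2. The optimal sequence of order three is taken to be $(0.8582,-0.3832,-0.2809,-0.1942)$.

TABLE 1. *Second-order constants for low orders*

| Sequence | $r$ | $G(c)$ | $B(d)$ | $\mathcal R(d)$ |
|---|---|---|---|---|
| Rice | 1 | 1 | 0.080 | 1.00 |
| Optimal | 2 | 3/4 | 0.230 | 1.46 |
| Ordinary | 2 | 13/9 | 0.243 | 2.09 |
| Optimal | 3 | 16/27 | 0.388 | 1.69 |
| Ordinary | 3 | 89/50 | 0.396 | 2.96 |

The ordinary sequences of orders two and three thus roughly double and triple the second-order risk.

## 5. CONCLUSION

Using one difference sequence at many lags replaces the classical sum-of-squares criterion by a signed Gál sum. The logarithmic exponent of its minimum is $1/8$, so the smallest second-order constant at order $r$ is $(\log r)^{1/16+o(1)}$.

The statistical results let $n\to\infty$ for fixed $d$ and $g$, and only then let $r\to\infty$. They do not conflict with the small-sample advantage of the ordinary sequence, which comes from bias. Our construction determines the exponent, and we do not claim that it gives a gain at the orders used in practice. The size of the factor $(\log r)^{o(1)}$ remains open.

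## SUPPLEMENTARY MATERIAL

We write $\mathrm i$ for the imaginary unit and $p$ for a prime. The symbols $\varphi$, $\tau$ and $\Omega$ denote Euler's function, the number of divisors, and the number of prime factors counted with multiplicity.

The classical identity $\gcd(i,j)=\sum_{q\mid i,\,q\mid j}\varphi(q)$, together with $1/\max(i,j)=\min(i,j)/(ij)$, gives

$$G(c)=\sum_{q\le r}\varphi(q)\int_0^ry_q(x)^2\,dx,\qquad y_q(x)=\sum_{x\le j\le r,\ q\mid j}\frac{c_j}j.\tag{S1}$$

In particular, $G$ is positive definite. We also have

$$\Big|\sum_jd_je^{\mathrm ij\theta}\Big|^2=1-\sum_jc_j\cos(j\theta).\tag{S2}$$

Conversely, suppose that $\sum c_j=1$, that $c_r\ne0$, and that the right side of (S2) is nonnegative for all $\theta$. By the Fejér–Riesz theorem, $c$ is then the vector of lag weights of a difference sequence of order $r$.

### S1. Proof of Theorem 1

Let $2\le m=o(n)$. Constants may depend on $d$, $g$ and the error law. We have $\sum a_k=1$ and $w_k=m^{-1}\{1+O(m/n)\}$. Riemann sums give, uniformly in $k$,

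$$ma_k=K(k/m)+O(1/m+m/n),\qquad K(x)=\tfrac94-\tfrac{15}4x^2.$$

Let $\bar K(x)=\int_x^1K=1-\frac94x+\frac54x^3$ on $[0,1]$, and let $\bar K(x)=0$ for $x>1$.

Write the estimator as $Y^TDY$ with $D$ symmetric. Then $\operatorname{tr}D=1$ and $D\mathbf 1=0$. With $g$ also denoting the mean vector, the bias is $g^TDg$ and the variance is

$$\operatorname{var}(\varepsilon^2)\sum_iD_{ii}^2+2\sigma^4\sum_{i\ne l}D_{il}^2+4\sigma^2\|Dg\|^2+4E(\varepsilon^3)\sum_i(D_{ii}-n^{-1})(Dg)_i.\tag{S3}$$

*Diagonal entries.* We have

$$D_{ii}=\sum_k\frac{a_k}{n-rk}\sum_jd_j^2\,1\{jk<i\le n-(r-j)k\}.$$

This equals $n^{-1}+O(m/n^2)$ for $rm<i\le n-rm$, and it is $O(1/n)$ elsewhere. If $m\to\infty$, then uniformly for $i\le rm$,

$$1-nD_{ii}=\sum_{j\ge1}d_j^2\,\bar K\{i/(jm)\}+o(1).$$

The same holds at the other end with $d$ reversed.

The integrals of $\bar K$ against $1$, $x$ and $x^3$ are $3/16$, $0$ and $-3/140$. Hence

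$$\int_0^\infty\bar K(x/i)\bar K(x/j)\,dx=\kappa(i,j),\qquad i,j\ge1.\tag{S4}$$

Since $\sum D_{ii}^2=n^{-1}+\sum(D_{ii}-n^{-1})^2$, it follows that $\sum D_{ii}^2=n^{-1}+\{B(d)+o(1)\}m/n^2$ when $m\to\infty$.

*Terms involving the mean.* Every difference of $g$ that occurs is $O(m/n)$. Therefore $g^TDg=O(m^2/n^2)$ and $(Dg)_i=O(m/n^2)$. Also $\sum_i|D_{ii}-n^{-1}|=O(m/n)$. The last two terms of (S3) are thus $O(m^2/n^3)=o(m/n^2)$.

*Off-diagonal entries.* The entry $D_{i,i+l}$ is $O\{1/(nm)\}$ for $1\le l\le rm$ and vanishes for larger $l$. For $rm<i\le n-rm$ it equals $-\frac12\sum_{jk=l}c_ja_k/(n-rk)$. Consequently,

$$2\sum_{i\ne l}D_{il}^2=\frac1n\sum_{l\le rm}\Big(\sum_{jk=l}c_ja_k\Big)^2+O(n^{-2}).\tag{S5}$$

For $i\le j$, the solutions of $ik=jk'$ are $(k,k')=(tj,ti)/\gcd(i,j)$ with $t$ a positive integer. As $m\to\infty$,

$$m\sum_{ik=jk'}a_ka_{k'}\to\frac{\gcd(i,j)}j\int_0^1K(x)K(ix/j)\,dx=\frac94\,\frac{\gcd(i,j)}j,$$

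because $\int_0^1K=1$ and $\int_0^1x^2K=0$. This proves (3).

When $m\to\infty$, the lower bound on the MSE follows from (3) and the arithmetic–geometric mean inequality. Along a subsequence with $m$ bounded, the sum over $l$ in (S5) is at least $1/(rm)$ by the Cauchy–Schwarz inequality. Since $\sum D_{ii}^2\ge1/n$, the excess MSE is then $\gg1/n$.

Finally, the stated bandwidth balances the two terms in (3), and its squared bias is $O(n^{-2})$. ∎

### S2. Proof of Theorem 2

(a) By (S4) and convexity,

$$B(d)\le\sum_jd_j^2\{\kappa(j,j)+\kappa(r-j,r-j)\}=9r/56.$$

Let $I$ and $I'$ be independent with $P(I=j)=P(I'=j)=d_j^2$. Then

$$E|I-I'|=2\int_0^rP(I\le x)P(I>x)\,dx\le r/2.$$

Since $\kappa(i,j)\ge\frac9{56}\min(i,j)$, we obtain $B(d)\ge\frac9{56}(r-E|I-I'|)\ge9r/112$.

Next, $\int_0^ry_1=1$, so the term $q=1$ in (S1) is at least $1/r$. If $r\ge2$, the term $q=r$ adds $\varphi(r)c_r^2/r>0$. This proves (a).

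(b) Every positive vector with sum one is a vector of lag weights. By convexity, $c_j\equiv1/r$ is therefore a minimizer exactly when the matrix in (1) has equal row sums. This holds for $r\le2$. For $r=3$, the first and third row sums are $11/6$ and $5/3$. For $r\ge4$, the second row sum exceeds the first by $\sum_{4\le j\le r,\ 2\mid j}1/j$.

The asymptotic formula follows from

$$\sum_{i,j\le r}\frac{\gcd(i,j)}{\max(i,j)}=2\sum_{q\le r}\frac{\varphi(q)}q\Big\lfloor\frac rq\Big\rfloor-r\sim\frac{12}{\pi^2}\,r\log r.\tag{S6}$$

(c) Here $c_j=2(-1)^{j+1}\prod_{i=1}^j\{1-(2i-1)/(r+i)\}$. Thus $|c_j|\le2e^{-j^2/(2r)}$, and (S6) with partial summation gives $G(c)\ll\sqrt r\log r$.

We also have $|c_j|\gg1$ for $j\le\sqrt r$. For even $q$, all terms of $y_q(x)$ have the same sign, so $|y_q(x)|\gg1/q$ when $q,x\le\sqrt r/2$. Now (S1) gives $G(c)\gg\sqrt r\log r$, and part (a) completes the proof. ∎

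### S3. Proof of the Lower Bound in Theorem 3

From now on, $r$ is large, $L=\log r$ and $T=\log L$. Let $f$ be a Steinhaus random multiplicative function. That is, $f$ is completely multiplicative and $f(p)=e^{\mathrm i\theta_p}$ with independent uniform angles $\theta_p$. We use five known results.

**(F1)** Let $h\ge0$ be multiplicative with $h(p^a)\le A_1A_2^a$, where $A_2<2$. Then, for $x\ge2$,
$$\sum_{j\le x}h(j)\ll_{A_1,A_2}\frac{x}{\log x}\exp\Big\{\sum_{p\le x}\frac{h(p)}p\Big\}.$$
See Tenenbaum (2015, Chapter III.3).

**(F2)** By the prime number theorem and partial summation, there is an absolute constant $c_0>0$ such that, for $2\le A\le A'$ and real $t$,
$$\sum_{A<p\le A'}p^{-1-\mathrm it}=\int_{\log A}^{\log A'}e^{-\mathrm itv}\frac{dv}v+O\big\{(1+|t|)e^{-c_0\sqrt{\log A}}\big\}.$$

**(F3)** For large $x$, $E|\sum_{j\le x}f(j)|\asymp\sqrt x\,(\log\log x)^{-1/4}$ (Harper, 2020).

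**(F4)** For $1\le\alpha\le2$ and any finite sequence $c$,
$$\sum_j|c_j|^2(\alpha/2)^{\Omega(j)}\le\Big\{E\Big|\sum_jc_jf(j)\Big|^\alpha\Big\}^{2/\alpha}.$$
This is Weissler's inequality in the form due to Bayart (2002, Section 3).

**(F5)** Let $\Psi$ be a smooth function of finitely many angles $\theta_p$, with $\sum_p|\partial_p\Psi|^2\le V$ everywhere. Then $Ee^{s(\Psi-E\Psi)}\le e^{\pi s^2V}$ for all real $s$. This is Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.5), applied after writing $\theta_p=2\pi\Phi(Z_p)$ with $Z_p$ standard normal and $\Phi$ its distribution function.

We first represent $G$ by a random Euler product, following an idea of Aistleitner, Berkes and Seip (2015) and Lewko and Radziwiłł (2017). Put

$$F(t)=\prod_{p\le r}\big(1-f(p)p^{-1/2-\mathrm it}\big)^{-1},\qquad \Pi=\prod_{p\le r}\Big(1-\frac1p\Big)\asymp\frac1L,\qquad W=\frac\Pi{2\pi}\int_{\mathbb R}\frac{|F(t)|^2}{1/4+t^2}\,dt.$$

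The function $\Pi|F(t)|^2$ is a product of Poisson kernels. Hence, for $i,j\le r$,

$$E\{f(i)\overline{f(j)}\,\Pi|F(t)|^2\}=\frac{\gcd(i,j)}{\sqrt{ij}}(i/j)^{\mathrm it}.$$

Moreover,

$$\frac{\gcd(i,j)}{\max(i,j)}=\frac{\gcd(i,j)}{\sqrt{ij}}\int_{\mathbb R}\frac{(i/j)^{\mathrm it}\,dt}{2\pi(1/4+t^2)}.\tag{S7}$$

Combining the two identities gives

$$G(c)=E\Big\{\Big|\sum_{j\le r}c_jf(j)\Big|^2W\Big\}.\tag{S8}$$

The next lemma takes the place of the nonnegativity of the weights.

**Lemma S1.** *For each fixed $s>0$, $E\,W^{-s}\le L^{o(1)}$.*

*Proof.* Let $W_a=\Pi\int_a^{a+1}|F(t)|^2dt$. These variables are identically distributed with mean one.

By Plancherel's theorem,

$$W\ge\Pi\int_{\sqrt r}^r\Big|\sum_{j\le x}f(j)\Big|^2\frac{dx}{x^2}.$$

Apply the Cauchy–Schwarz inequality with the probability measure $2\,dx/(Lx)$ on $[\sqrt r,r]$, and then (F3). This gives $EW^{1/2}\gg T^{-1/4}$.

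Since $W\ll\sum_{a\in\mathbb Z}W_a/(1+a^2)$ and $x^{2/3}$ is subadditive,

$$\mu:=EW_0^{2/3}\gg EW^{2/3}\gg T^{-1/3}.$$

Hölder's inequality and $EW_0=1$ give $\mu/2\le P(W_0^{2/3}>\mu/2)^{1/3}$. So there is a constant $c_1>0$ with

$$P(W_0\ge c_1T^{-1/2})\gg1/T.\tag{S9}$$

Fix an integer $N\ge1$ and put $\Psi=N^{-1}\sum_{a=1}^N\log W_{2a}$. Then

$$\partial_p\Psi=\int\partial_p\log|F(t)|^2\,\rho(dt),$$

where $\rho$ is the probability measure that gives each interval $[2a,2a+1]$ mass $1/N$ and has density proportional to $|F|^2$ on it. We have

$$\partial_p\log|F(t)|^2=-2\operatorname{Im}\{f(p)p^{-1/2-\mathrm it}\}+O(1/p).$$

Therefore

$$\sum_p|\partial_p\Psi|^2\le8\iint\sum_{p\le r}\frac{\cos\{(t-t')\log p\}}p\,\rho(dt)\rho(dt')+O(1)\le\frac{8T}N+O_N(1).$$

For the last step, note that pairs $(t,t')$ in the same interval have total mass $1/N$. All other pairs satisfy $1\le|t-t'|\le2N$, and for them the sum over $p$ is $O_N(1)$ by (F2).

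With $N=1$, (F5) shows that $P(\log W_0-E\log W_0\ge x)\le e^{-c_2x^2/T}$ for $x\ge0$ and some $c_2>0$. Comparing this with (S9) yields

$$E\log W_0\ge-O(\sqrt{T\log T}).$$

For general $N$, we have $E\Psi=E\log W_0$, and $W\gg_Ne^\Psi$ by the arithmetic–geometric mean inequality. By (F5),

$$\log EW^{-s}\le8\pi s^2T/N+O_{s,N}(\sqrt{T\log T}).$$

Since $N$ is arbitrary, the lemma follows. ∎

Let $\mathcal F(z)=\sum_{j\le r}c_jz^{\omega(j)}$. The first bound below is a complex version of inequality (2.4) of de la Bretèche, Munsch and Tenenbaum (2021).

**Lemma S2.** *The following bounds hold uniformly in $c\in\mathbb R^r$.*

*(i) For all complex $z$, $|\mathcal F(z)|^2\le rG(c)\exp[\,|z-1|^2\{T+O(1)\}]$.*

*(ii) Uniformly for $z$ in any fixed compact set, $|\mathcal F(z)|^2\le rG(c)L^{|z|^2-1+o(1)}$.*

*Proof.* The sum of $(z-1)^{\omega(q)}$ over the squarefree divisors $q$ of $j$ equals $z^{\omega(j)}$. Hence

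$$\mathcal F(z)=\sum_{q\le r,\ q\text{ squarefree}}(z-1)^{\omega(q)}\int_0^ry_q(x)\,dx.$$

By (S1) and the Cauchy–Schwarz inequality,

$$|\mathcal F(z)|^2\le rG(c)\prod_{p\le r}\Big(1+\frac{|z-1|^2}{p-1}\Big),$$

which proves (i).

For (ii), fix $\alpha\in(1,2)$. By Hölder's inequality, (S8) and Lemma S1,

$$\Big\{E\Big|\sum_jc_jf(j)\Big|^\alpha\Big\}^{2/\alpha}\le G(c)\big\{EW^{-\alpha/(2-\alpha)}\big\}^{(2-\alpha)/\alpha}\le G(c)L^{o(1)}.$$

The Cauchy–Schwarz inequality, (F4) and (F1) now give

$$|\mathcal F(z)|^2\le G(c)L^{o(1)}\sum_{j\le r}|z|^{2\omega(j)}(2/\alpha)^{\Omega(j)}\le rG(c)L^{2|z|^2/\alpha-1+o(1)}.$$

Letting $\alpha\uparrow2$ proves (ii). ∎

*Proof of the lower bound.* Suppose that $\sum c_j=1$, so that $\mathcal F(1)=1$. Let $\varpi$ be the harmonic measure at $0$ for the strip $|\operatorname{Re}u|<1/4$. On each boundary line $u=\pm1/4+\mathrm iy$ it has density $1/\cosh(2\pi y)$ and mass $1/2$. Since $\operatorname{Re}(u^2)$ is harmonic, $\int\operatorname{Re}(u^2)\,d\varpi=0$. It follows that

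$$\int|u|^2\,d\varpi=2\int(\operatorname{Re}u)^2\,d\varpi=\frac18.$$

As $\mathcal F$ is a polynomial, subharmonicity gives

$$0=\log|\mathcal F(1)|^2\le\int\log|\mathcal F(1+u)|^2\,\varpi(du).$$

Fix $A>0$ and let $I_A=\{-1/4+\mathrm iy:|y|\le A\}$. On $I_A$ we have $|1+u|^2-1=|u|^2-1/2$. We use Lemma S2(ii) on $I_A$ and Lemma S2(i) on the rest of the boundary, and obtain

$$0\le\log\{rG(c)\}+T\big\{\tfrac18-\tfrac12\varpi(I_A)+o(1)\big\}.$$

Since $\varpi(I_A)\to1/2$ as $A\to\infty$, we conclude that $rG(c)\ge L^{1/8-o(1)}$, uniformly in $c$. ∎

### S4. Proof of the Upper Bound in Theorem 3

Fix $\nu$, an integer $J\ge4$ and a number $\vartheta\in(0,1)$. Put $\gamma=1/(4+4\vartheta)$, so that $1/8<\gamma<1/4$. Constants may depend on these parameters and on fixed smooth functions. For every large $r$, we construct $d\in\mathcal D(r,\nu)$ with

$$rG(c)\ll TL^{\gamma+6/J}.\tag{S10}$$

Letting $J\to\infty$ and $\vartheta\uparrow1$ then gives the upper bound.

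Let $P_b=\exp(L^{b/J})$. For $1\le b\le J-2$, let $\mathcal P_b$ be the set of primes in $(P_b,P_{b+1}]$, and let $\mathcal P$ be the union of these sets. Then

$$H_b:=\sum_{p\in\mathcal P_b}\frac1p=\frac TJ+o(1),\qquad\sum_{p\le r,\ p\notin\mathcal P}\frac1p=\frac{2T}J+O(1).\tag{S11}$$

Put $\delta=1/\log P_{J-1}$. Then $p^\delta\le e$ for $p\in\mathcal P$, and $r^\delta=P_1$. Note that $P_1$ grows faster than $\exp(T^A)$ for every fixed $A$.

Let $Z_b$ have the law $N(0,\vartheta/H_b)$ conditioned on $|Z_b|\le T$, and put $U_b=-1/2+\mathrm iZ_b$. Let $\xi_p(j)=1$ if $p\mid j$, and $\xi_p(j)=-1/(p-1)$ otherwise. Define the deterministic function

$$\lambda(j)=\prod_{b=1}^{J-2}E\prod_{p\in\mathcal P_b}\{1+U_b\,\xi_p(j)\}.$$

It is real because each $Z_b$ is symmetric. Since $|U_b|\le2T$, we have

$$|\lambda(j)|\le e^{O(T^2)}(3T)^{\omega(j)}.\tag{S12}$$

We first show that $\lambda$ behaves like the constant $1$ in trigonometric sums.

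**Lemma S3.** *Fix $v\in C_c^\infty(0,1)$ and let $\hat v(x)=\int v(y)e^{\mathrm ixy}dy$. Uniformly for $|x|\le\pi r$,*

$$\frac1r\sum_j\lambda(j)v(j/r)e^{\mathrm ixj/r}=\hat v(x)+O(1/L).$$

*Proof.* Expand $\lambda=\sum_q\alpha_q\xi_q$, where $q$ runs over the squarefree products of primes in $\mathcal P$ and $\xi_q=\prod_{p\mid q}\xi_p$. Here $\alpha_1=1$ and $|\alpha_q|\le(2T)^{\omega(q)}$. The function $\xi_q$ is a normalized Ramanujan sum:

$$\xi_q(j)=\frac1{\varphi(q)}\sum_{a\bmod q,\ \gcd(a,q)=1}e^{2\pi\mathrm iaj/q}.$$

From $|\xi_p(j)|\le1\{p\mid j\}+1/(p-1)$ we get $r^{-1}\sum_{j\le r}|\xi_q(j)|\le3^{\omega(q)}/q$. So the terms with $q>\sqrt r$ contribute at most a constant times

$$r^{-\delta/2}\prod_{p\in\mathcal P}(1+6Tp^{\delta-1})\le P_1^{-1/2}e^{O(T^2)}.$$

By Poisson summation, the remaining terms contribute

$$\sum_{q\le\sqrt r}\frac{\alpha_q}{\varphi(q)}\sum_{a\in\mathbb Z,\ \gcd(a,q)=1}\hat v(x+2\pi ra/q).$$

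The term $q=1$ is $\hat v(x)+O(r^{-2})$. The points $ra/q$ are at least one unit apart, and $\hat v$ decays rapidly. Hence the other terms total $O\{\max_{q>1}|\alpha_q|/\varphi(q)\}=O(T/P_1)$. ∎

Let $\mathcal U$ be the set of positive integers whose prime factors all lie in $\mathcal P$. Define

$$Q(t)=\sum_{u,u'\in\mathcal U}\lambda(u)\lambda(u')\frac{\gcd(u,u')}{uu'}(u'/u)^{\mathrm it}.$$

The series converges absolutely because $\mathcal P$ is finite.

**Lemma S4.** $\displaystyle\int_{\mathbb R}\frac{|Q(t)|}{1+t^2}\,dt\ll TL^{1+\gamma}$.

*Proof.* The series factors over the blocks as $Q=\prod_bQ_b$. Fix $b$, write $H=H_b$, and put

$$\beta=x+\mathrm iy=\sum_{p\in\mathcal P_b}p^{-1-\mathrm it}.$$

Take independent copies $Z,Z'$ of $Z_b$, and set $U=-1/2+\mathrm iZ$ and $V=-1/2-\mathrm iZ'$. Then $Q_b(t)$ is the expectation of the product over $p\in\mathcal P_b$ of

$$\sum_{a,a'\ge0}\{1+U\xi_p(p^a)\}\{1+V\xi_p(p^{a'})\}\,p^{-\max(a,a')-\mathrm it(a-a')}.$$

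This local factor equals

$$1+\frac{1+UV+(1+U)p^{-\mathrm it}+(1+V)p^{\mathrm it}}p+O(T^2/p^2).$$

The product is therefore $e^X\{1+O(T^4/P_1)\}$, where

$$\begin{aligned}X&=H(1+UV)+(1+U)\beta+(1+V)\bar\beta\\&=\tfrac54H+x+HZZ'+\mathrm i(x-H/2)(Z-Z')-y(Z+Z').\end{aligned}$$

Since $|X|\ll T^3$, we have $Q_b(t)=Ee^X+o(1)$, uniformly in $t$.

We next remove the conditioning. The product of $|e^X|$ and the unconditioned normal density is at most

$$\exp\Big\{-\frac{(1-\vartheta)H}{2\vartheta}(Z^2+Z'^2)+O\big(H(1+|Z|+|Z'|)\big)\Big\}.$$

Its integral outside $[-T,T]^2$ is $o(1)$, and the conditioning event has probability $1-o(1)$.

Without the conditioning, $(Z-Z')/\sqrt2$ and $(Z+Z')/\sqrt2$ are independent $N(0,\vartheta/H)$ variables. The expectation of $e^X$ splits into two Gaussian integrals and equals $(1-\vartheta^2)^{-1/2}e^{M_b}$, where

$$M_b=\frac54H+x-\frac{\vartheta(x-H/2)^2}{(1+\vartheta)H}+\frac{\vartheta y^2}{(1-\vartheta)H}.$$

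Thus $|Q_b(t)|\ll1+e^{M_b}$. Since $|\beta|\le H$, there is a constant $C\ge1$ such that $|Q(t)|\ll L^C$ for all $t$. The range $|t|>L^C$ therefore contributes $O(1)$ to the integral.

For $|t|\le L^C$, (F2) gives $y=O(1)$ and $x=x_b+O(1)$, where

$$x_b=\int_{\log P_b}^{\log P_{b+1}}1\{|t|v\le1\}\,\frac{dv}v.$$

For all blocks except at most one, either $x_b=0$ or $x_b=H_b+o(1)$. In both cases $(x-H/2)^2=H^2/4+O(H)$, and so

$$M_b=(1+\gamma)H_b+x_b+O(1).$$

For the exceptional block, this expression is exceeded by at most $H_b/8+O(1)$. Finally, $\sum_bx_b\le\log\min(L,1+1/|t|)$. Using (S11) and the fact that there are $J-2$ blocks, we obtain

$$|Q(t)|\ll L^{1+\gamma}\min(L,1+1/|t|).$$

Integration proves the lemma. ∎

**Lemma S5.** *Fix a real $w\in C_c^\infty(0,1)$ and put $c_j^0=\lambda(j)w(j/r)/r$. Then $rG(c^0)\ll TL^{\gamma+6/J}$.*

*Proof.* Extend (1) to all finitely supported sequences. For real $s$, let $V_w(s)$ be the sequence with entries $\lambda(u)e^{-s/2}w(ue^{-s})$ at $u\in\mathcal U$ and zero elsewhere. Put $h(s)=G\{V_w(s)\}$.

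Every $j\le r$ factors uniquely as $j=u\ell$, where $u\in\mathcal U$ and $\ell$ has no prime factor in $\mathcal P$. Below, $\ell$ and $\ell'$ run over integers of the latter kind up to $r$. With $s_\ell=\log(r/\ell)$, we have

$$c^0_{u\ell}=(r\ell)^{-1/2}V_w(s_\ell)_u.$$

Insert (S7) into $G(c^0)$ and use $\gcd(u\ell,u'\ell')=\gcd(u,u')\gcd(\ell,\ell')$. The matrix with entries $\gcd(u,u')/\sqrt{uu'}$ is positive semidefinite. For each pair $\ell,\ell'$, we apply the Cauchy–Schwarz inequality first to this matrix and then in $t$. The result is

$$rG(c^0)\le\sum_{\ell,\ell'}\frac{\gcd(\ell,\ell')}{\ell\ell'}\{h(s_\ell)h(s_{\ell'})\}^{1/2}\le\sum_\ell\frac{h(s_\ell)}\ell\sum_{\ell'}\frac{\gcd(\ell,\ell')}{\ell'}.$$

The inner sum is at most $\tau(\ell)\prod_{p\le r,\,p\notin\mathcal P}(1-1/p)^{-1}$. By (S11),

$$rG(c^0)\ll L^{2/J}\sum_\ell\frac{\tau(\ell)}\ell\,h(s_\ell).\tag{S13}$$

If $\ell\le\sqrt r$, then $V_w(s_\ell)$ is supported on $u\asymp r/\ell\ge\sqrt r$. By (S12),

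$$h(s_\ell)\ll e^{O(T^2)}r^{-\delta/2}\sum_{u,u'\in\mathcal U}(3T)^{\omega(u)+\omega(u')}\frac{u^\delta\gcd(u,u')}{uu'}\le P_1^{-1/2}e^{O(T^3)}.$$

These $\ell$ contribute $o(1)$ to (S13).

Group the other $\ell$ according to the integer part $a$ of $s_\ell$. By (F1) and (S11), each group has $\sum\tau(\ell)/\ell\ll L^{-1+4/J}$.

The derivative of $V_w(s)$ is $V_{w_1}(s)$, where $w_1(y)=-w(y)/2-yw'(y)$. Hence

$$\sup_{[a,a+1]}h\le\int_a^{a+1}(h+|h'|)\,ds\le\int_a^{a+1}\big[2G\{V_w(s)\}+G\{V_{w_1}(s)\}\big]\,ds.$$

It follows that

$$rG(c^0)\ll1+L^{-1+6/J}\int_{\mathbb R}\big[G\{V_w(s)\}+G\{V_{w_1}(s)\}\big]\,ds.\tag{S14}$$

Put $\psi(s)=e^{s/2}w(e^s)$ and $\chi(x)=e^{-|x|/2}\int\psi(x+s)\psi(s)\,ds$. Termwise integration gives

$$\int_{\mathbb R}G\{V_w(s)\}\,ds=\sum_{u,u'\in\mathcal U}\lambda(u)\lambda(u')\frac{\gcd(u,u')}{uu'}\,\chi\{\log(u'/u)\}.$$

The function $\chi$ is continuous and compactly supported, and it is smooth on each closed half-line. Its Fourier transform is therefore $O\{(1+t^2)^{-1}\}$. By Fourier inversion and Lemma S4, the last display is $O(TL^{1+\gamma})$. The same argument applies to $w_1$, and (S14) completes the proof. ∎

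It remains to turn $c^0$ into the lag weights of a sequence in $\mathcal D(r,\nu)$.

*Choice of $w$.* Let $\phi$ be the characteristic function of the uniform law on $[-1/(\nu+1),1/(\nu+1)]$. The function $1-(1-\phi)^{\nu+1}$ is a linear combination of $\phi,\dots,\phi^{\nu+1}$. So there is a real $w_0\in L^1(0,1)$ with

$$1-\int_0^1w_0(y)\cos(xy)\,dy=\{1-\phi(x)\}^{\nu+1}\asymp\min(1,x^{2\nu+2}).$$

In particular, $\int y^{2l}w_0(y)\,dy=1\{l=0\}$ for $0\le l\le\nu$.

We can approximate $w_0$ arbitrarily well in $L^1$ by a function $w\in C_c^\infty(0,1)$ with the same $\nu+1$ even moments. To do so, approximate first, and then correct the moments with fixed smooth functions dual to $1,y^2,\dots,y^{2\nu}$. By Taylor's theorem,

$$\Big|\int(w-w_0)(y)\cos(xy)\,dy\Big|\le\|w-w_0\|_1\min(1,x^{2\nu+2}).$$

We may therefore fix such a $w$ with

$$1-\int_0^1w(y)\cos(xy)\,dy\gg\min(1,x^{2\nu+2})\qquad\text{for all real }x.\tag{S15}$$

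*Exact constraints.* Define $c^0$ from this $w$. By Lemma S3,

$$\sum_jc^0_j(j/r)^{2l}=1\{l=0\}+O(1/L),\qquad0\le l\le\nu.$$

Put $c=c^0+\zeta$, where $\zeta_r=1/(rL)$ and $\zeta_j=S(j/r)/r$ for $j<r$. Here $S$ is an even polynomial of degree at most $2\nu$, chosen so that

$$\sum_jc_j(j/r)^{2l}=1\{l=0\},\qquad0\le l\le\nu.\tag{S16}$$

The matrix of this linear system converges to the invertible Gram matrix with entries $1/(2l+2l'+1)$. So $S$ exists for large $r$, and $\zeta_j=O\{1/(rL)\}$. Note that $c_r=\zeta_r\ne0$.

By (S6), $rG(\zeta)\ll1/L$. Since $G(c)\le2G(c^0)+2G(\zeta)$, Lemma S5 shows that $c$ satisfies (S10).

*Nonnegativity.* Let

$$\Delta(x)=\sum_jc_j\cos(xj/r)-\int_0^1w(y)\cos(xy)\,dy.$$

Apply Lemma S3 to $w(y)$ and to $y^{2\nu+2}w(y)$. Together with $\sum|\zeta_j|\ll1/L$, this shows that $\Delta$ and $\Delta^{(2\nu+2)}$ are $O(1/L)$ on $[-\pi r,\pi r]$. By (S16) and evenness, the derivatives of $\Delta$ of orders $0,\dots,2\nu+1$ vanish at zero. Therefore

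$$|\Delta(x)|\ll L^{-1}\min(1,x^{2\nu+2}),\qquad|x|\le\pi r.$$

Comparing this with (S15), we see that $1-\sum_jc_j\cos(j\theta)\ge0$ for all $\theta$ once $r$ is large.

The Fejér–Riesz theorem now provides a difference sequence $d$ of order $r$ with lag weights $c$. By (S2) and (S16), $\sum_jd_je^{\mathrm ij\theta}$ vanishes to order at least $\nu+1$ at $\theta=0$. Hence $d\in\mathcal D(r,\nu)$, which proves the upper bound. The statement about $\mathcal R$ in Theorem 3 follows from Theorem 2(a). ∎

## REFERENCES

AISTLEITNER, C., BERKES, I. and SEIP, K. (2015). GCD sums from Poisson integrals and systems of dilated functions. *J. Eur. Math. Soc.* **17** 1517–1546.

BAYART, F. (2002). Hardy spaces of Dirichlet series and their composition operators. *Monatsh. Math.* **136** 203–236.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press, Oxford.

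DAI, W., TONG, T. and ZHU, L. (2017). On the choice of difference sequence in a unified framework for variance estimation in nonparametric regression. *Statist. Sci.* **32** 455–468.

DAI, W., TONG, X. and TONG, T. (2022). Optimal-$k$ difference sequence in nonparametric regression. arXiv:2211.15087.

DE LA BRETÈCHE, R., MUNSCH, M. and TENENBAUM, G. (2021). Small Gál sums and applications. *J. Lond. Math. Soc.* **103** 336–352.

DETTE, H., MUNK, A. and WAGNER, T. (1998). Estimating the variance in nonparametric regression—what is a reasonable choice? *J. Roy. Statist. Soc. Ser. B* **60** 751–764.

HALL, P., KAY, J. W. and TITTERINGTON, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* **77** 521–528.

HARPER, A. J. (2020). Moments of random multiplicative functions, I: Low moments, better than squareroot cancellation, and critical multiplicative chaos. *Forum Math. Pi* **8** e1.

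LEWKO, M. and RADZIWIŁŁ, M. (2017). Refinements of Gál's theorem and applications. *Adv. Math.* **305** 280–297.

RICE, J. A. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12** 1215–1230.

TENENBAUM, G. (2015). *Introduction to Analytic and Probabilistic Number Theory*, 3rd ed. Amer. Math. Soc., Providence, RI.

TONG, T. and WANG, Y. (2005). Estimating residual variance in nonparametric regression using least squares. *Biometrika* **92** 821–830.
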